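# The Critical Width for Logarithmic Depth Separation in Nonlinear State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep state-space model (SSM) can form high-order interactions by adding layers, by widening them, or by reusing them over time. Under norm constraints, balanced-tree parity targets on $n$ bits are known to be inapproximable at constant depth and representable at depth $\log_2 n$. In this paper, we determine when logarithmic depth is needed. First, for every mean-squared error $\epsilon<1/2$ and every $\beta<1-\epsilon/3$, an SSM of nonlinear width $n^\beta$ needs depth $\Omega(\log n)$, whatever its state dimension. Second, this exponent is sharp: at width $n^{1-\epsilon/3}$, depth $O(\sqrt{\log n\log\log n})$ suffices for any fixed gain per layer above one. Without recurrence in the upper layers, the critical exponent would be $1$ at every error level. Third, for exact representation we find the optimal depth at every width between $\log_2 n$ and $n$, up to an additive $O(\log\log n)$. The main tool is a smoothness estimate in Gaussian space that is preserved both by nonlinear layers and by temporal averaging.

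## 1 Introduction

Deep SSMs alternate linear recurrences with pointwise nonlinear maps (Gu et al., 2021). Each nonlinear unit is evaluated at every time step, and the next recurrence collects the results. A narrow SSM therefore performs many more nonlinear operations than its width suggests. How much depth can this reuse save?

Anonymous (2026) studied depth in SSMs through the balanced-tree parity targets of Ren et al. (2026). Their main theorem states that constant-depth SSMs with bounded norms and regular activations have mean-squared error at least $1/8$ on long sequences. Their sensitivity bound is doubly exponential in the depth, so it applies up to depth $O(\log\log n)$. Their construction has depth $\log_2 n$. They leave open whether logarithmic depth is necessary, and how depth trades against width and norms.

We address both questions under the same assumptions. The difficulty is that the windows of input read at different times may overlap arbitrarily and be recombined in every layer. Our main results are the following.

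**Logarithmic-Depth Lower Bound:** For $\epsilon<1/2$, reaching error $\epsilon$ requires depth $\Omega(\log n)$ whenever the width is polynomially smaller than $n^{1-\epsilon/3}$. This order of depth is optimal.

**Upper Bound at the Critical Width:** At width $n^{1-\epsilon/3}$, the optimal depth falls to $(\log n)^{1/2+o(1)}$. For the error $1/8$ of the earlier theorem, the transition is at width $n^{23/24}$.

**Exact Depth–Width–Norm Tradeoff:** With gain $G>1$ per layer and width $d$, the least depth for exact representation is

$$\max\Big\{\sqrt{\log_G n},\ \tfrac12\log_G\tfrac nd+\tfrac12\sqrt{\log_G d}\Big\}+O(\log\log n).$$

## 2 Related Work

**State-Space Models** Merrill et al. (2024) bound the power of SSMs through circuit complexity. Zubić et al. (2026) prove tradeoffs among depth, state dimension and precision for function composition. Both assume finite precision. Here the arithmetic is exact, the state dimension is free, and the constraints are on norms.

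**Depth Separation** Eldan & Shamir (2016) and Telgarsky (2016) separate depths by network size. Ren et al. (2026) separate constant from logarithmic depth for feedforward networks with controlled spectral norms. The closest work is Anonymous (2026), whose model, assumptions and targets we adopt. Our Lemma 6(b) refines their Taylor estimate for matrices of flip differences, which they credit to Ren et al.

**Parity Constructions and Averaging** Reading parity from a sum with an oscillating activation is standard; see, for example, Barak et al. (2022). Ardeshir et al. (2023) average such ridge functions over sign vectors to reduce the norm. Zhu & Ren (2026) average over the rows of a Hadamard matrix to keep the Lipschitz constant bounded, and our Lemma 10 is a bounded-curvature version of their construction. Our counting circuit is in the spirit of butterfly networks that sort most inputs (Leighton & Plaxton, 1990). Our averaging lemma is related to the variance drop of Hoeffding (1948) and uses his orthogonal decomposition, but the functions we average may depend on all coordinates.

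## 3 Problem Formulation

### 3.1 Deep Nonlinear State-Space Models

Let $n=2^q$ and let $x$ be uniform on $\{-1,+1\}^n$. An SSM of depth $L$, state dimension $m$ and nonlinear width $d$ starts from $h_\ell(0)=0\in\mathbb R^m$ and computes

$$
\begin{aligned}
h_1(t)&=A_1h_1(t-1)+B_1x(t),\\
h_{\ell+1}(t)&=A_{\ell+1}h_{\ell+1}(t-1)+B_{\ell+1}f_\ell(h_\ell(t)),\qquad 1\le \ell<L,\\
Y(x)&=C^\top f_L(h_L(n)).
\end{aligned}
$$

Here $f_\ell(h)=V_\ell\,\sigma_\ell(U_\ell h+b_\ell)+c_\ell$, with $U_\ell\in\mathbb R^{d\times m}$, $V_\ell\in\mathbb R^{m\times d}$ and a scalar activation $\sigma_\ell$ applied to each coordinate. This is the model of Anonymous (2026), with the nonlinear maps numbered from one and the readout called $f_L$.

### 3.2 Hierarchical Target Class

At level $r\in\{1,\dots,q\}$ we always write $k=2^r$ and $N=n/k$. Split $[n]$ into consecutive blocks $I_{r,1},\dots,I_{r,N}$ of length $k$, and let $\chi_I(x)=\prod_{i\in I}x(i)$. For arbitrary signs $\omega_{r,j}$, the target is

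$$F=\frac1{\sqrt q}\sum_{r=1}^qF_r,\qquad F_r=\frac1{\sqrt N}\sum_{j=1}^N\omega_{r,j}\chi_{I_{r,j}} .$$

The functions $F_r$ are orthonormal, so the zero predictor has mean-squared error one. All our bounds are uniform in the signs.

## 4 Depth Separation

### 4.1 Assumptions and Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a function or random vector. Given $K,M\ge1$, a model is *admissible* if it satisfies the four assumptions of Anonymous (2026).

**Assumption A1:** $\|[A_1^{t-1}B_1\ \cdots\ A_1B_1\ B_1]\|\le K$ for $t\le n$.

**Assumption A2:** $\|U_\ell\|\le K$ and $\sum_{j=0}^{n-1}\|A_{\ell+1}^jB_{\ell+1}V_\ell\|\le K$ for $\ell<L$.

**Assumption A3:** $\|U_L\|\le K$ and $\|V_L^\top C\|\le K$.

**Assumption A4:** Each $\sigma_\ell$ is in $C^2(\mathbb R)$, with $|\sigma_\ell'|\le M$ and $|\sigma_\ell''|\le M$.

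The gain per layer is $G=MK^2$, and the total gain is $\Lambda=KG^L$. We write $L^*_\epsilon(n,d)$ for the least depth of an admissible model of width at most $d$ with $\|F-Y\|^2\le\epsilon$. The state dimension is unrestricted.

### 4.2 Lower Bound for Sublogarithmic Depth

**Theorem 1** (Logarithmic depth below the critical width). *For each $\alpha\in(1/2,3/4)$ there is a constant $C_\alpha$ such that, for all $K,M\ge1$, every admissible model and every level $r$,*

$$|\langle Y,F_r\rangle|\le C_\alpha^L\left[\frac{\Lambda\sqrt n}{k}+\Big(\frac nk\Big)^{1/4}\Big(\frac{\Lambda^2d}{n}\Big)^{\alpha}\right].\tag{1}$$

*In particular, let $0\le\epsilon<1/2$ and $0\le\beta<1-\epsilon/3$. There are $c>0$ and $n_0$, depending only on $\epsilon$ and $\beta$, such that for $n\ge n_0$,*

$$d\le n^\beta\quad\text{and}\quad L\log(2G)\le c\log n\qquad\Longrightarrow\qquad\|F-Y\|^2>\epsilon .$$

The proof is in Appendix A.3. The theorem allows the norm budget to grow with $n$, polynomially so when the depth is constant. Simpler arguments, given in Appendix A.1, cover the remaining regimes.

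**Proposition 2** (Complementary lower bounds). *Fix $K,M\ge1$ and $0\le\epsilon<1$. An admissible model with $\|F-Y\|^2\le\epsilon$ has*

*(a) $L=\Omega(\sqrt{\log n})$, at any width;*

*(b) $L=\Omega(\log n)$, if $d\le n^\beta$ for a fixed $\beta<1-\epsilon/2$;*

*(c) $L=\Omega(\log n)$, if $A_2=\dots=A_L=0$ and $d\le n^\beta$ for a fixed $\beta<1$.*

### 4.3 Upper Bound at the Critical Width

**Theorem 3** (Sublogarithmic depth at the critical width). *Fix $K,M\ge1$ with $G>1$, and fix $0<\epsilon<1$. For all large $n$ there is an admissible model with $\|F-Y\|^2\le\epsilon$ and*

$$d\le n^{1-\epsilon/3},\qquad m=nd,\qquad L=O\big(\sqrt{\log n\log\log n}\big).$$

The proof is in Appendix A.5. The following informal calculation explains the exponent.

A window of $d$ inputs contains $N_0=d/k$ blocks. A linear map of norm one can add their parities with coefficient $N_0^{-1/2}$. A nonlinear map can do better. After the parities are sorted, only about $\sqrt{N_0}$ of them vary on typical inputs, so they can be added with coefficient $N_0^{-1/4}$.

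The recurrence then averages over $N/N_0$ windows, which leaves the coefficient $N_0^{3/4}/N$. The target asks for $N^{-1/2}$, so we need $d\ge n^{2/3}k^{1/3}$. Error $\epsilon$ corresponds to capturing the levels up to $k=n^{1-\epsilon}$, which gives $d=n^{1-\epsilon/3}$.

Combining Theorems 1 and 3 with Proposition 2(a) and Theorem 5 below gives the transition.

**Corollary 4** (Critical width). *Fix $K,M\ge1$ with $G>1$, and fix $0\le\epsilon<1/2$ and $\beta>0$. Then*

$$L^*_\epsilon(n,n^\beta)=\begin{cases}\Theta(\log n),&\beta<1-\epsilon/3,\\[2pt](\log n)^{1/2+o(1)},&\beta\ge1-\epsilon/3.\end{cases}$$

By Proposition 2(c), sublogarithmic depth with $\beta<1$ is possible only through recurrence in the upper layers.

### 4.4 Exact Representation at Every Width

**Theorem 5** (Optimal depth for exact representation). *Fix $K,M\ge1$ with $G>1$. Uniformly over $\log_2n\le d\le n$,*

$$L_0^*(n,d)=\max\Big\{\sqrt{\log_G n},\ \tfrac12\log_G\tfrac nd+\tfrac12\sqrt{\log_G d}\Big\}+O(\log\log n).$$

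*For $d>n$, the formula holds with $d$ replaced by $n$.*

The proof is in Appendix A.6. The main term is at least $\sqrt{\log_Gn}$, so the theorem gives the optimal depth up to a factor $1+o(1)$. Multiplying the width by $G^2$ saves about one layer, until the width reaches about $nG^{-\sqrt{\log_Gn}}$. Further width saves only $O(\log\log n)$ layers in total.

## 5 Conclusion

Whether a norm-constrained SSM needs logarithmic depth for hierarchical parity targets depends on its nonlinear width. For error $\epsilon<1/2$, the critical width exponent is $1-\epsilon/3$. For exact representation, the optimal depth is an explicit function of the width and the gain, up to lower-order terms.

Several questions remain. For $\epsilon\ge1/2$, we place the critical exponent only between $1-\epsilon/2$ and $1-\epsilon/3$. At the critical width, our depth bounds differ by a factor $\sqrt{\log\log n}$. The lower bounds hold for all activations satisfying A4, but the constructions use oscillating activations that depend on $n$, and we do not claim them for a prescribed activation such as $\tanh$. Our results concern representation and do not analyze training.

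## A Detailed Proofs

### A.1 Perturbation Estimates and Proof of Proposition 2

Let $z_\ell(t)=U_\ell h_\ell(t)+b_\ell$ be the preactivations. Unrolling the recurrences gives, up to terms that do not depend on $x$,

$$z_1(t)=J_tx,\qquad z_{\ell+1}(t)=\sum_{s\le t}W_{\ell,t-s}\,\sigma_\ell(z_\ell(s)),\qquad Y=(V_L^\top C)^\top\sigma_L(z_L(n)).\tag{2}$$

By A1–A3, we have $\|J_t\|\le K^2$ and $\sum_j\|W_{\ell,j}\|\le K^2$. Since $J_t$ has rank at most $d$, the normalized column norms $\nu_{t,i}=\|J_te_i\|/K^2$ satisfy

$$\nu_{t,i}\le1,\qquad\sum_i\nu_{t,i}^2\le d.\tag{3}$$

Given a threshold $\mu>0$, call column $i$ of $J_t$ *light* if $\nu_{t,i}\le\mu$ and *heavy* otherwise. Let $J_t^\circ$ be $J_t$ with its heavy columns set to zero, so that $\|J_t^\circ\|\le K^2$.

Define substochastic matrices $P_\ell(t,s)=\mathbf 1_{s\le t}\|W_{\ell,t-s}\|/K^2$, and let $(p_t)$ be row $n$ of $P_{L-1}\cdots P_1$. Let $\Phi:(\mathbb R^d)^n\to\mathbb R$ be the map from the sequence $z_1$ to the output. Finally, put

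$$\lambda_\ell=K^2G^{\ell-1},\qquad\Pi(\mu)=\prod_{\ell=1}^L(1+\mu\lambda_\ell).$$

We have $\lambda_\ell\le G^L\le\Lambda\le G^{2L}$, and hence $\Pi(1/\Lambda)\le2^L$.

**Lemma 6.** *Let $z,z'\in(\mathbb R^d)^n$.*

*(a) $|\Phi(z)-\Phi(z')|\le\Lambda K^{-2}\sum_tp_t\|z(t)-z'(t)\|$.*

*(b) If the matrices $T_t\in\mathbb R^{d\times n}$ have operator norm at most $2K^2$ and column norms at most $2K^2\mu$, then*

$$\sum_{i=1}^n\big|\Phi\big((z(t)+T_te_i)_t\big)-\Phi(z)\big|^2\le4\Lambda^2\Pi(\mu)^2.$$

*Proof.* Part (a) follows from (2), because each activation is $M$-Lipschitz.

For (b), let $T$ be a matrix with column norms at most $c$, and set $T'_{ai}=\sigma(z_a+T_{ai})-\sigma(z_a)$. The columns of $T'$ have norm at most $Mc$. Taylor's theorem gives $T'=\operatorname{diag}(\sigma'(z))T+E$ with $|E_{ai}|\le\frac M2T_{ai}^2$. The absolute row sums of $E$ are at most $\frac M2\|T\|^2$, and its absolute column sums are at most $\frac M2c^2$. Schur's test gives $\|E\|\le\frac M2c\|T\|$, so

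$$\|T'\|\le M(1+c/2)\|T\|.$$

Apply this to the matrices whose $i$th column is the change of $z_\ell(t)$ under the $i$th perturbation. By induction on (2), their column norms are at most $2\mu\lambda_\ell$, and their operator norms are at most $2\lambda_\ell\prod_{j<\ell}(1+\mu\lambda_j)$. The last activation and the readout contribute the factor $KM(1+\mu\lambda_L)$, and $KM\lambda_L=\Lambda$. ∎

**A first correlation bound.** Let $\Delta_i$ be the change in $Y$ when $x(i)$ is flipped. The flip moves $z_1(t)$ by $-2x(i)J_te_i$. Apply Lemma 6(b) to the light part of this move and Lemma 6(a) to the heavy part. By (3), the heavy $\nu_{t,i}$ sum to at most $d/\mu$ for each $t$, so

$$\sum_i|\Delta_i|\le2\Lambda\sqrt n\,\Pi(\mu)+2\Lambda d/\mu .$$

For $i\in I$ we have $|\langle Y,\chi_I\rangle|\le\frac12\mathbb E|\Delta_i|$. Averaging over each block gives

$$|\langle Y,F_r\rangle|\le\frac{\Lambda\Pi(\mu)}{\sqrt k}+\frac{\Lambda d}{\mu\sqrt{nk}}.\tag{4}$$

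The last term can be omitted when $\mu=1$, since no column is then heavy.

**From correlations to error.** Bessel's inequality gives $\|F-Y\|^2\ge\sum_r(q^{-1/2}-\langle Y,F_r\rangle)^2$. At least $\epsilon'q$ levels have $k\ge n^{1-\epsilon'}$. Thus, for fixed $\delta>0$ and $0<\epsilon'<1$,

$$|\langle Y,F_r\rangle|\le n^{-\delta}\ \text{ whenever }k\ge n^{1-\epsilon'}\quad\Longrightarrow\quad\|F-Y\|^2\ge\epsilon'-o(1).\tag{5}$$

**Proof of Proposition 2.** Fix $\epsilon'\in(\epsilon,1)$ and consider the levels with $k\ge n^{1-\epsilon'}$. Below, $c>0$ is a sufficiently small constant.

(a) With $\mu=1$, the bound (4) is at most $(2G)^{3L^2}/\sqrt k$. So (5) applies if $L\le c\sqrt{\log n}$.

(b) Choose $\epsilon'$ with $\beta<1-\epsilon'/2$. With $\mu=1/\Lambda$, the bound (4) is at most $2^L\Lambda/\sqrt k+\Lambda^2d/\sqrt{nk}$. So (5) applies if $L\le c\log n$.

(c) Now $\Phi$ depends only on $z_1(n)$. With $\mu=1/\Lambda$, the matrix $J_n$ has at most $\Lambda^2d$ heavy columns. All but a fraction $2\Lambda^2d/n$ of the blocks at level $r$ therefore contain at least $k/2$ light coordinates. Lemma 6(b) gives $\sum_{i\text{ light}}\Delta_i^2\le4^{L+1}\Lambda^2$. Hence the squared Fourier coefficients of $Y$ on those blocks sum to at most $2\cdot4^L\Lambda^2/k$. If $L\le c\log n$, each level under consideration contributes at least $(1-o(1))/q$ to the error, for a total of $\epsilon'-o(1)>\epsilon$. ∎

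### A.2 An Averaging Lemma in Gaussian Space

Fix $\alpha\in(1/2,3/4)$ and a finite set $R$. Let $g$ be a standard Gaussian vector in $\mathbb R^R$. For a bounded measurable map $H$ from $\mathbb R^R$ to a finite-dimensional Hilbert space, define

$$[H]_v=\sup_{a\in\mathbb R^R}\|H(g+a+v)-H(g+a)\|.$$

This quantity is even and subadditive in $v$, and it is unchanged when $H$ is translated. For nonempty $I\subseteq R$, let $e_I=\mathbf 1_I/\sqrt{|I|}$. Given weights $\gamma\in[0,\infty)^R$, call $H$ *$(\gamma,D)$-regular* if

$$[H]_{\eta e_I}\le D\sqrt\eta\,|I|^{1/4}\max_{i\in I}\gamma_i^\alpha\qquad\text{for all nonempty }I\subseteq R\text{ and }0<\eta\le1.$$

Composing $H$ with a Lipschitz map multiplies $D$ by at most the Lipschitz constant. We will show that averaging maps also averages their weights. The triangle inequality alone does not give this, because it places the maximum over $i$ inside the average.

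**Lemma 7.** *Let $e$ be a unit vector and $0<\eta\le1$. Write $g=g^\circ+\eta\xi e$, where $\xi$ is standard normal and independent of $g^\circ$, and let $E$ denote integration over $\xi$. Suppose that $[H]_{\theta\eta e}\le h$ for all $\theta\in[0,1]$. Then, for every $\theta\in[0,1]$,*

$$\|(1-E)H(g)\|\le2h,\qquad\big\|E[H(g+\theta\eta e)-H(g)]\big\|\le3\theta h.$$

*Proof.* The quantity $\|(1-E)H(g)\|^2$ is half the mean squared change of $H$ when $\xi$ is resampled. The normal density $\varphi$ satisfies

$$\varphi(\xi)\varphi(\xi+y)\le(2\pi)^{-1/2}\exp(-y^2/4)\,\varphi(\xi+y/2).$$

The last factor only shifts the mean of $g$, and subadditivity gives $[H]_{y\eta e}\le(1+|y|)h$. Therefore

$$\|(1-E)H(g)\|^2\le\frac{h^2}{2\sqrt{2\pi}}\int\exp(-y^2/4)(1+|y|)^2\,dy\le4h^2 .$$

For the second bound, a change of variables gives

$$E[H(g+\theta\eta e)-H(g)]=E\big[(\exp(\theta\xi-\theta^2/2)-1)\,(1-E)H(g)\big].$$

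The scalar factor has second moment $\exp(\theta^2)-1\le2\theta^2$. Now apply Cauchy–Schwarz. ∎

**Lemma 8** (Averaging). *Let $t$ be a random index with finitely many values, and let each $H_t$ be $(\gamma_t,D)$-regular. Then $\mathbb E_tH_t$ is $(\mathbb E_t\gamma_t,C_0D)$-regular, where $C_0\ge1$ depends only on $\alpha$.*

*Proof.* Fix $I$, $\eta$ and a base shift $a$. Let $\Gamma=\max_{i\in I}\mathbb E_t\gamma_{t,i}$. The claim is immediate if $D\Gamma=0$, so we rescale the maps to have $D\sqrt\eta\,|I|^{1/4}\Gamma^\alpha=1$. We must show that the increment of $\mathbb E_tH_t$ from $g+a$ to $g+a+\eta e_I$ has bounded norm. Put $c=3/4-\alpha$. The notation $\lesssim$ hides absolute constants.

**Step 1: Split the shift into cells.** For $i\in I$, let $s_t(i)$ be the least integer $s\ge0$ with $\gamma_{t,i}\le2^s\Gamma$. Markov's inequality gives $\Pr(s_t(i)=s)\le2^{1-s}$. Let $t'$ be an independent copy of $t$. For $u=(s,s')$, put

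$$I_u=\{i\in I:(s_t(i),s_{t'}(i))=u\},\qquad f_u=|I_u|/|I|,\qquad|u|=s+s'.$$

Independence and Jensen's inequality give

$$\mathbb Ef_u\le4\cdot2^{-|u|},\qquad2^{\alpha|u|}\,\mathbb Ef_u^{3/4}\lesssim2^{-c|u|}.\tag{6}$$

For a nonempty cell and $\theta\in[0,1]$, regularity gives

$$[H_t]_{\theta\eta e_{I_u}}\le\sqrt\theta\,f_u^{1/4}2^{\alpha s},\qquad[H_{t'}]_{\theta\eta e_{I_u}}\le\sqrt\theta\,f_u^{1/4}2^{\alpha s'}.\tag{7}$$

We have $\eta e_I=\sum_u\sqrt{f_u}\,\eta e_{I_u}$. The increment of $H_t$ therefore telescopes as $\sum_uX_u$, where $X_u$ is an increment of a translate of $H_t$ along $\sqrt{f_u}\,\eta e_{I_u}$. Define $X'_u$ in the same way for $H_{t'}$. Empty cells contribute zero. The squared norm to be bounded is

$$\mathbb E_{t,t'}\sum_{u_1,u_2}\langle X_{u_1},X'_{u_2}\rangle.\tag{8}$$

By (7), a term with $u_1=u_2=u$ is at most $f_u2^{\alpha|u|}$ in absolute value. By (6), the expectations of these terms have a bounded sum.

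**Step 2: Estimate a pair of distinct cells.** Fix $t,t'$ and distinct nonempty cells $u_j=(s_j,s_j')$, $j=1,2$. Abbreviate $f_j=f_{u_j}$, $X=X_{u_1}$ and $X'=X'_{u_2}$. The two directions are orthogonal and $\eta\le1$, so we may write

$$g=g^\circ+\eta\xi_1e_{I_{u_1}}+\eta\xi_2e_{I_{u_2}},$$

where $g^\circ,\xi_1,\xi_2$ are independent Gaussians and the $\xi_j$ are standard. Let $E_j$ integrate over $\xi_j$. From (7) and Lemma 7,

$$
\begin{aligned}
\|X\|&\le f_1^{1/2}2^{\alpha s_1},&\|E_1X\|&\lesssim f_1^{3/4}2^{\alpha s_1},&\|(1-E_2)X\|&\lesssim f_2^{1/4}2^{\alpha s_2},\\
\|X'\|&\le f_2^{1/2}2^{\alpha s_2'},&\|E_2X'\|&\lesssim f_2^{3/4}2^{\alpha s_2'},&\|(1-E_1)X'\|&\lesssim f_1^{1/4}2^{\alpha s_1'}.
\end{aligned}
$$

For the last column, we applied the first bound of Lemma 7 to each of the two translates that form the increment.

The orthogonal projections $E_1$ and $E_2$ commute. Decompose $\langle X,X'\rangle$ along $E_1E_2$, $(1-E_1)E_2$, $E_1(1-E_2)$ and $(1-E_1)(1-E_2)$. Call the absolute values of the four terms $T_{00},T_{10},T_{01},T_{11}$. Then

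$$
\begin{aligned}
T_{00}&\le\|E_1X\|\,\|E_2X'\|\lesssim(f_1f_2)^{3/4}2^{\alpha(s_1+s_2')},\\
T_{10}&\le\|X\|\min\{\|(1-E_1)X'\|,\|E_2X'\|\}\lesssim\min\{f_1^{3/4}2^{\alpha|u_1|},\ f_2^{3/4}2^{\alpha(s_1+s_2')}\},\\
T_{01}&\le\|X'\|\min\{\|(1-E_2)X\|,\|E_1X\|\}\lesssim\min\{f_2^{3/4}2^{\alpha|u_2|},\ f_1^{3/4}2^{\alpha(s_1+s_2')}\},\\
T_{11}&\le\big(\|X\|\,\|(1-E_2)X\|\,\|X'\|\,\|(1-E_1)X'\|\big)^{1/2}\lesssim(f_1f_2)^{3/8}2^{\alpha(|u_1|+|u_2|)/2}.
\end{aligned}
$$

**Step 3: Average over $t,t'$ and sum.** By (6) and Cauchy–Schwarz,

$$\mathbb ET_{11}\lesssim2^{-c(|u_1|+|u_2|)/2},\qquad\mathbb ET_{10}\lesssim\min\{2^{-c|u_1|},\,2^{|u_1|-c|u_2|}\}.$$

The bound for $\mathbb ET_{01}$ is obtained by exchanging $u_1$ and $u_2$.

We estimate $\mathbb ET_{00}$ in two ways. First, $f_1$ is at most the fraction of $i\in I$ with $s_t(i)=s_1$, and $f_2$ is at most the fraction with $s_{t'}(i)=s_2'$. These two fractions are independent, so $\mathbb E(f_1f_2)^{3/4}\lesssim2^{-3(s_1+s_2')/4}$. Second, $\mathbb E(f_1f_2)^{3/4}\le(\mathbb Ef_1\,\mathbb Ef_2)^{1/2}$. Hence

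$$\mathbb ET_{00}\lesssim\min\{2^{-c(s_1+s_2')},\,2^{(s_1+s_2')-c(s_1'+s_2)}\}.$$

For $y,y'\ge0$, the geometric mean with weights $1-c/4$ and $c/4$ gives

$$\min\{2^{-cy},2^{y-cy'}\}\le2^{-c^2(y+y')/4}.$$

Each off-diagonal term of (8) thus has expected absolute value $\lesssim2^{-c^2(|u_1|+|u_2|)/4}$. The sum over $u_1,u_2$ is bounded in terms of $\alpha$ alone. ∎

### A.3 Proof of Theorem 1

**Proof strategy.** We leave at most one coordinate free in each block, which makes the target linear. The curvature bound shows that the light columns of the free coordinates have little effect. Lemma 8 then carries the contribution of the heavy columns through all layers.

*Proof.* Fix the level $r$ and take $\mu=1/\Lambda$.

**Step 1: Remove the light columns of a random set.** Form $R\subseteq[n]$ by selecting each block independently with probability $\theta$ and taking one uniformly random coordinate from each selected block. Let $x_R$ be $x$ with the coordinates outside $R$ set to zero, and define

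$$Y_R(x)=\Phi\big((J_tx-J_t^\circ x_R+b_1)_t\big).$$

Fix $x$. For $i\notin R$, let $\delta_i=Y_{R\cup\{i\}}-Y_R$. Lemma 6(b) gives $\sum_i\delta_i^2\le S^2$, where $S=2^{L+1}\Lambda$.

Let $\psi(\theta)=\mathbb E_R(Y_R-Y)^2$, so $\psi(0)=0$. Differentiate the product measure, as in the Margulis–Russo formula. For $\theta\le1/2$, with the sum taken over the coordinates of unselected blocks,

$$\psi'(\theta)=\frac1{(1-\theta)k}\,\mathbb E_R\sum_i\big(2(Y_R-Y)\delta_i+\delta_i^2\big)\le\frac2k\Big(2S\sqrt{n\psi(\theta)}+S^2\Big).$$

Put $\zeta=S\sqrt n/k$, and note that $S^2/k\le\zeta^2$. The maximum $\psi_*$ of $\psi$ on $[0,1/2]$ satisfies $\psi_*\le2\zeta\sqrt{\psi_*}+\zeta^2$, so $\sqrt{\psi_*}\le3\zeta$.

From now on $\theta=1/2$. Let $F_{r,R}$ be the part of $F_r$ that comes from the selected blocks. Since $F_r=2\mathbb E_RF_{r,R}$ and $\|F_{r,R}\|\le1$,

$$|\langle Y,F_r\rangle|\le6\zeta+2\,\mathbb E_R|\langle Y_R,F_{r,R}\rangle|.\tag{9}$$

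**Step 2: Regularity of the first layer.** Fix $R$. For $i\in R\cap I_{r,j}$, set

$$y_i=\omega_{r,j}\chi_{I_{r,j}}(x),\qquad\varsigma_i=\omega_{r,j}\chi_{I_{r,j}\setminus\{i\}}(x).$$

Then $x(i)=\varsigma_iy_i$ and $F_{r,R}=N^{-1/2}\sum_{i\in R}y_i$. The vector $y$ is uniform and independent of $x_{R^c}$. The $\varsigma_i$ are orthonormal functions of $x_{R^c}$, because $k\ge2$.

Write $y=\operatorname{sgn}(g)$. We regard each preactivation of $Y_R$ as a function of $g$ with values in the Hilbert space $L^2(x_{R^c};\mathbb R^d)$. Set $\gamma_{t,i}=\nu_{t,i}^{1/\alpha}$ for heavy columns and $\gamma_{t,i}=0$ for light ones.

A shift by $\eta e_I$ changes each $y_i$, $i\in I$, with probability at most $\eta/\sqrt{|I|}$, whatever the base shift. In $Y_R$, these coordinates enter only through heavy columns. Orthonormality of the $\varsigma_i$ removes the cross terms, so

$$[z_1(t)]_{\eta e_I}^2\le4K^4\frac{\eta}{\sqrt{|I|}}\sum_{i\in I}\gamma_{t,i}^{2\alpha}.$$

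Thus $z_1(t)$ is $(\gamma_t,2K^2)$-regular.

**Step 3: Propagation through the layers.** By (2), up to a constant, $z_{\ell+1}(t)$ is a combination of $G$-Lipschitz images of the $z_\ell(s)$ with weights $P_\ell(t,s)$. Assign any missing probability mass to the zero map, with $\gamma=0$. Applying Lemma 8 once per layer shows that $Y_R$ is $(\gamma,D)$-regular with

$$\gamma=\sum_tp_t\gamma_t,\qquad D=2\Lambda C_0^{L-1}.$$

The vector $\gamma$ is defined on all of $[n]$ and does not depend on $R$. Since $1/\alpha<2$ and heavy columns have $\nu_{t,i}>1/\Lambda$, inequality (3) gives

$$\sum_i\gamma_i\le n\bar\gamma,\qquad\bar\gamma:=\Lambda^{2-1/\alpha}d/n.$$

**Step 4: From regularity to correlation.** We have $\mathbb E[g_i\mid y]=\sqrt{2/\pi}\,y_i$. For nonempty $I\subseteq R$, Cauchy–Schwarz and Lemma 7 with $\eta=1$ give

$$\Big|\mathbb E\Big[Y_R\sum_{i\in I}y_i\Big]\Big|=\sqrt{\pi|I|/2}\;\big|\mathbb E[Y_R\langle g,e_I\rangle]\big|\le3D|I|^{3/4}\max_{i\in I}\gamma_i^\alpha .$$

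Partition $[n]$ into sets $Z_s$, placing $i$ in $Z_s$ when $s\ge0$ is the least integer with $\gamma_i\le2^s\bar\gamma$. Then $|Z_s|\le2^{1-s}n$, so $\mathbb E|R\cap Z_s|\le2^{-s}N$. Take $I=R\cap Z_s$, sum over $s$ and use Jensen's inequality:

$$\mathbb E_R|\langle Y_R,F_{r,R}\rangle|\le3DN^{1/4}\bar\gamma^\alpha\sum_{s\ge0}2^{-(3/4-\alpha)s}.$$

Since $\Lambda\bar\gamma^\alpha=(\Lambda^2d/n)^\alpha$, this estimate and (9) prove (1).

**Step 5: The error bound.** Choose $\epsilon'$ with $\epsilon<\epsilon'<\min\{1/2,3(1-\beta)\}$. Then choose $\alpha\in(1/2,3/4)$ with $\alpha(1-\beta)>\epsilon'/4$, and set

$$2\delta=\min\{1/2-\epsilon',\ \alpha(1-\beta)-\epsilon'/4\}>0.$$

For $k\ge n^{1-\epsilon'}$, the right side of (1) is at most $2(C_\alpha G^4)^Ln^{-2\delta}$. This is at most $n^{-\delta}$ when $L\log(2G)\le c\log n$ with $c$ small. Now (5) gives $\|F-Y\|^2\ge\epsilon'-o(1)>\epsilon$. ∎

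### A.4 Building Blocks for the Constructions

We first remove $K$ and $M$ from the weights. A *normalized network* of depth $L$ and width $d$ computes

$$v_1(t)=\sum_{j=0}^{t-1}Q_{0,j}\,x(t-j),\qquad v_{\ell+1}(t)=\sum_{j=0}^{t-1}Q_{\ell,j}\,\phi_\ell(v_\ell(t-j))+o_\ell(t),$$

and outputs $\Lambda a^\top\phi_L(v_L(n))$ plus a constant. The offsets $o_\ell(t)\in\mathbb R^d$ are arbitrary. We impose three conditions.

- The matrix $[Q_{0,0}\cdots Q_{0,n-1}]$ and the vector $a$ have norm at most one.
- Each later filter is either *memoryless*, meaning that $\|Q_{\ell,0}\|\le1$ and its other taps vanish, or satisfies $\sum_j\|Q_{\ell,j}\|\le1/2$.
- Each unit in layer $\ell$ has its own $C^2$ activation, with $|\phi'|\le1$ and *curvature* $|\phi''|\le\lambda_\ell$.

**Lemma 9.** *Every normalized network is realized by an admissible SSM of the same depth and width, with $m=nd$.*

*Proof.* We arrange that $z_\ell(t)=\lambda_\ell v_\ell(t)+b_\ell$.

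*Activations.* For each unit, the function $M\lambda_\ell\phi(\cdot/\lambda_\ell)$ satisfies A4 and is evaluated only on a bounded interval. We modify it outside that interval so that its derivative has compact support. First bring the second derivative to zero, over an interval so short that the bound on the first derivative persists. (If that bound is attained at the endpoint, the second derivative already vanishes there.) Then bring the first derivative slowly to zero.

Let $\sigma_\ell$ be a sum of translates of these functions whose derivatives have disjoint supports. It satisfies A4. The bias $b_\ell$ selects the correct translate for each unit, up to an additive constant.

*First layer.* Use a shift register with $B_1=Ke_1$, and take $U_1=K[Q_{0,0}\cdots Q_{0,n-1}]$, padded with zeros. Then A1 holds.

*Later layers.* Divide the state into blocks $h^0,\dots,h^{n-1}\in\mathbb R^d$. Set $(A_{\ell+1}h)^j=2h^{j+1}$ with $h^n=0$. Take $B_{\ell+1}=I$ and $U_{\ell+1}h=Kh^0$, and let block $j$ of $V_\ell$ be $K2^{-j}Q_{\ell,j}$.

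Block $j$ of $A_{\ell+1}^iV_\ell$ is then $K2^{-j}Q_{\ell,i+j}$, so $W_{\ell,i}=K^2Q_{\ell,i}$. The sum in A2 is at most $2K\sum_j\|Q_{\ell,j}\|$, and it equals $K\|Q_{\ell,0}\|$ for a memoryless filter.

The blocks $c^j$ of $c_\ell$ add $K\sum_{j<t}2^jc^j$ to $z_{\ell+1}(t)$. This can be any sequence, so it supplies the offsets and cancels the additive constants.

*Readout.* Take $C=e_1$ and $V_L=Ke_1a^\top$, and use $c_L$ for the constant. Since $KM\lambda_L=\Lambda$, the outputs agree. ∎

A *stage* consists of a linear contraction, a layer of units and another linear contraction. The contractions are merged into the neighboring filters. We say that a signal $\rho y$ carries $y$ with *amplitude* $\rho$. An identity stage preserves amplitude and needs no curvature.

We build one *track* for each level and run the tracks side by side. The norm conditions above hold if two requirements are met. Each track has an input filter and a readout weight of norm at most $q^{-1/2}$. At each junction, either all tracks are memoryless, or each track has taps of total norm at most $1/(2q)$. In particular, a track that ends by carrying $F_r$ with amplitude at least $1/\Lambda$ can contribute $F_r/\sqrt q$ to the output.

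**Lemma 10** (Parity gate). *Let $\kappa$ be a power of two and $0<\delta\le1$. Suppose that $\kappa$ signals of amplitude $\rho$ each carry a sum of a fixed number of signs. One stage with $\kappa$ units and curvature $2\sqrt\kappa/(\delta\rho)$ outputs the product of all the signs with amplitude $\rho/(1+\delta)$.*

*Proof.* Apply the orthogonal Hadamard matrix. Each coordinate is now $\rho/\sqrt\kappa$ times a signed sum of all the signs. It lies in an arithmetic progression with step $P=2\rho/\sqrt\kappa$, along which the product of the signs alternates.

Let $\lambda=4/(\delta P)$ be the stated curvature. The function $\min\{1,\lambda u,\lambda(P-u)\}$ on $[0,P]$ has integral $P(1-\delta/4)>P/(1+\delta)$. By lowering it slightly, taking the positive part, mollifying and rescaling, we obtain a smooth bump supported in $(0,P)$. Its height is at most one, its slope is at most $\lambda$, and its integral is $P/(1+\delta)$.

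Let $\phi'$ consist of these bumps, with alternating signs, between consecutive points of the progression. After centering $\phi$, each unit outputs the product times $\pm\rho/((1+\delta)\sqrt\kappa)$, with a known sign. Add the units with weights $\pm1/\sqrt\kappa$. ∎

**Lemma 11** (Sorting gate). *Let $\kappa\ge2$. Suppose that $y\in\{0,1\}^\kappa$ is carried with amplitude $\rho$, and let $S=\sum_iy_i$. One stage with at most $16\kappa^3$ units and curvature $O(\kappa^2/\rho)$ outputs $(\mathbf 1_{S\ge l})_{l=1}^\kappa$, up to a constant vector, with amplitude $\Omega(\rho/\sqrt{\log\kappa})$.*

*Proof.* Choose a prime $p\in(\kappa,2\kappa]$. Write $\mathrm e(u)=\exp(2\pi\mathrm iu)$, and let $\{u\}$ denote the fractional part. For $1\le l\le\kappa$ and every integer $u$,

$$\mathbf 1_{S\ge l}=1+\frac{S-l}p-\Big\{\frac{S-l}p\Big\},\qquad\Big\{\frac up\Big\}=a_0+\sum_{j=1}^{p-1}a_j\,\mathrm e(ju/p),\qquad|a_j|=\frac1{2p\sin(\pi j/p)}.$$

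For $1\le j<p$ and $(b,b')\in\mathbb Z_p^2$, let $\xi_i$ be the indicator that $(b+b'i\bmod p)<j$. For uniform $(b,b')$, the variables $\xi_1,\dots,\xi_\kappa$ are pairwise independent with mean $\theta_j=j/p$. Consider the linear form

$$w_{j,b,b'}(y)=\sum_i(\theta_j-\xi_i)y_i.$$

On binary inputs it equals $jS/p$ modulo one. On any real input, its mean square over $(b,b')$ is $\theta_j(1-\theta_j)\|y\|^2$.

Put $\rho_j=|a_j|/\sqrt p$. Feed $2\pi\rho_jw_{j,b,b'}$ into the two units $\rho_j\cos(\cdot/\rho_j)$ and $\rho_j\sin(\cdot/\rho_j)$, which have slope at most one and curvature at most $2p^{3/2}$. Add one identity unit with input $S/\sqrt\kappa$. This uses at most $2p^3$ units. Since $\sin\pi\theta\ge\pi\theta(1-\theta)$ on $[0,1]$, the input matrix $U$ satisfies

$$\|U\|^2\le1+8\pi^2p^2\sum_j\rho_j^2\theta_j(1-\theta_j)\le1+\sum_j\frac2{p\,\theta_j(1-\theta_j)}=O(\log\kappa).$$

View each pair of units as one complex number. Summing over $(b,b')$ with weights $1/p$ is a contraction and gives $\sqrt p\,|a_j|\,\mathrm e(jS/p)$. Multiply by the phase of $a_j$, apply the submatrix $(\mathrm e(-jl/p)/\sqrt p)_{l,j}$ of the unitary Fourier matrix, and take real parts. These contractions produce $\{(S-l)/p\}-a_0$.

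The terms $S/p$ come from the identity unit through a map of norm $\kappa/p\le1$. The output matrix thus has norm at most two. Normalizing both matrices and rescaling the units to the input amplitude proves the lemma. ∎

### A.5 Proof of Theorem 3

Let $\kappa=2^{\lceil\sqrt{q\log_2q}\rceil}$ and $s_0=\lceil q/\log_2\kappa\rceil$. Call a quantity *moderate* if it is at most $\kappa^{O(1)}$, with an absolute implied constant. In particular, $q^{O(s_0)}$ is moderate.

We build tracks for the levels $r\le\lceil(1-\epsilon)q\rceil+1$. The omitted levels have total squared norm at most $\epsilon-1/q$. For a retained level, $N\ge n^\epsilon/4$ and $kN^{2/3}\le2n^{1-\epsilon/3}$.

Let $N_0=\kappa^s$ be the largest power of $\kappa$ not exceeding $N^{2/3}/\kappa^4$. For large $n$, we have $1\le s\le s_0$. Divide the input into consecutive windows of $N_0$ blocks. Only the values computed at the ends of these windows will be used.

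**Step 1: Signed parities in a window.** The input filter reads the last $kN_0$ inputs with amplitude $q^{-1/2}$. It is followed by $L_0\ge1$ identity stages, where $L_0$ is chosen in Step 4. Next, $s_0$ stages of parity gates, with $\delta=1$ and fan-in at most $\kappa$, compute the $N_0$ block parities.

Use the time-dependent offsets to add $\omega_{r,j}$ to the parity of block $j$. One more gate, of fan-in one, gives $\omega_{r,j}\chi_{I_{r,j}}$. A constant offset converts these signs into independent fair bits in $\{0,1\}$.

**Step 2: Compress the bits while preserving their sum.** Let $w=\lceil4\sqrt{\kappa q}\rceil$, which is at most $\kappa$ for large $n$. After $i$ rounds, each group of $\kappa^i$ consecutive blocks will be represented by a list of $w^i$ bits. The list is a fixed function of the fair bits in that group. For $i=0$, it is the bit itself.

In the next round, merge $\kappa$ consecutive groups. For each of the $w^i$ list positions, apply a sorting gate to the $\kappa$ bits in that position. These bits are independent, and their law depends only on the round and the position. By Hoeffding's inequality, their sum $S$ lies in a fixed integer interval $[l,l+w]\subseteq[0,\kappa]$, except with probability at most $2\exp(-8q)$. Keep only the outputs

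$$\mathbf 1_{S\ge l+1},\dots,\mathbf 1_{S\ge l+w}.$$

When $S$ is in the interval, these bits sum to $S-l$.

After $s$ rounds, a window is represented by $w^s\le\sqrt{N_0}\,(5\sqrt q)^s$ bits. At most $n^2$ sorting gates are evaluated over all windows and levels. Outside an event of probability at most $2n^{-6}$, every final list therefore sums to the number of ones in its window minus a fixed constant. Pad the tracks with identity stages so that they have equal length.

**Step 3: Average over time.** Suppose the final bits have amplitude $\rho$. Use a filter with one tap for each of the $N/N_0$ windows, each tap being the row vector

$$\frac{N_0}{2qNw^{s/2}}(1,\dots,1).$$

The tap norms sum to $1/(2q)$. Follow the filter by an identity stage. The total number of ones is $(N+\sqrt NF_r)/2$. Outside the exceptional event, the track thus carries $F_r$ at time $n$, up to a constant, with amplitude

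$$\frac{\rho N_0}{4q\sqrt N\,w^{s/2}}.\tag{10}$$

**Step 4: Depth, width and error.** There are $O(s_0)$ gate stages, and each reduces the amplitude by a factor $O(\sqrt q)$. Hence $1/\rho$ and all the required curvatures are moderate. The reciprocal of (10) is also moderate, because $\sqrt N/N_0^{3/4}\le\kappa^4$.

None of these quantities depends on $L_0$. We can therefore choose $L_0=O(\log_G\kappa)$ so that $G^{L_0}$ exceeds all of them. This meets every curvature and readout requirement, and the total depth is $O(\sqrt{q\log q})$.

Each track has width at most $16\kappa^2kN_0$. The total width is at most $32q\,n^{1-\epsilon/3}/\kappa^2\le n^{1-\epsilon/3}$.

On every input, the estimated number of ones at level $r$ is the sum of the thresholds $l$ and the final bits, which lies in $[0,(s+1)N]$. So, for large $n$, the output always differs from the truncated target by at most $n$. The two agree outside the exceptional event, and their $L^2$ distance is at most $2n^{-2}$. Hence

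$$\|F-Y\|\le\sqrt{\epsilon-1/q}+2n^{-2}\le\sqrt\epsilon .$$

Lemma 9 converts the network into an admissible SSM. ∎

### A.6 Proof of Theorem 5

Implied constants in this proof depend only on $K$ and $M$.

**Step 1: The lower bound.** Write $y_+=\max\{y,0\}$ and $\xi=\log_G(\mu\lambda_L)$. Since $\log_G(1+G^y)=y_++\log_G(1+G^{-|y|})$,

$$\log_G\Pi(\mu)\le\sum_{j\ge0}(\xi-j)_++O(1)\le\tfrac12(\xi_++1)^2+O(1).\tag{11}$$

If $Y=F$, then $\langle Y,F_q\rangle=q^{-1/2}$. Apply (4) with $k=n$. The choice $\mu=1$ gives $\Lambda\Pi(1)\ge\sqrt{n/q}$, with $\xi=L+O(1)$. By (11), $L\ge\sqrt{\log_Gn}-O(1)$ at every width.

The choice $\mu=2\sqrt q\,\Lambda d/n$ gives $\Lambda\Pi(\mu)\ge\frac12\sqrt{n/q}$, with

$$\xi=2L-\log_G(n/d)+O(\log q).$$

Taking logarithms and using (11), we obtain

$$\xi+(\xi_++1)^2\ge\log_Gd-O(\log q).$$

If $\xi\ge0$, the left side is at most $(\xi+2)^2$. If $\xi<0$, it equals $\xi+1$, and we use $y\ge\sqrt y-1$ for $y=\log_Gd$. In both cases $\xi\ge\sqrt{\log_Gd}-O(\log q)$. This gives the second term of the maximum.

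**Step 2: Parameters of the construction.** Let $q\le d\le n$ and $u=\lceil\sqrt{\log_Gd}\rceil$. Let $w$ be the largest power of two not exceeding $d/q$, and let $\tau$ be the largest power of two not exceeding $\min\{n/w,G^u\}$. Put

$$c=\frac n{w\tau},\qquad L_0=1+\big\lceil\log_G(24uq^{5/2}\sqrt c)\big\rceil .$$

At level $r$, factor $k=k_1k_2k_3$ with $k_1=\min\{k,c\}$ and $k_2=\min\{k/k_1,w\}$. Then $k_3\le\tau$, and $k_3>1$ only if $k_2=w$. The three factors will be handled by linear summation, parity gates and recurrence, respectively. Each track has width at most $w$.

**Step 3: Parities within a window.** The input filter splits the last $k_1w$ inputs into $w$ runs of length $k_1$. It outputs their sums with amplitude $(qk_1)^{-1/2}$, so its norm is $q^{-1/2}$.

Apply $L_0$ identity stages and then $u$ stages of parity gates with $\delta=1/u$. Choose the $j$th fan-in to be a power of two not exceeding $2G^{2j}$, in such a way that the fan-ins multiply to $k_2$. This is possible because $\prod_{j\le u}G^{2j}\ge d$.

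The amplitude stays above $1/(3\sqrt{qk_1})$. The $j$th gate therefore needs curvature at most

$$6u\sqrt{2qc}\,G^j\le G^{L_0+j-1}\le\lambda_{L_0+j}.$$

At each time divisible by $k_1w$, the track now holds the parities of the $w/k_2$ runs of length $k_1k_2$ in the current window.

**Step 4: Parities across windows.** Apply a filter with $k_3$ taps at lags $0,k_1w,\dots,(k_3-1)k_1w$, each equal to the identity matrix divided by $2qk_3$. Follow it by parity gates of fan-in one with $\delta=1$. They need curvature at most $12q^{3/2}\tau\sqrt c\le G^{L_0+u}\le\lambda_{L_0+u+1}$.

There are $T=n/(k_1wk_3)$ times divisible by $k_1wk_3$. At each of them the track holds $N/T$ complete block parities, and every block occurs exactly once. Their amplitude is

$$\rho\ge\frac1{12q^{3/2}k_3\sqrt{k_1}}.$$

**Step 5: The signed sum.** Use a filter with $T$ taps that gives block $j$ the weight $\omega_{r,j}/(2q\sqrt{TN})$. The tap norms sum to $1/(2q)$. After one identity stage, the track carries $F_r$ at time $n$ with amplitude

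$$\frac\rho{2q\sqrt T}\ge\frac1{24q^{5/2}\sqrt{k_3n/w}}\ge\frac1{24q^{5/2}\tau\sqrt c}\ge G^{-L_0-u}\ge\frac1\Lambda .$$

The $q$ tracks together therefore output $F$ exactly, with width at most $d$. Lemma 9 gives an admissible SSM of depth

$$L_0+u+2=u+\tfrac12\log_Gc+O(\log q).$$

Finally, $\log_Gc\le(\log_G(n/d)-u)_++O(\log q)$. The depth is thus at most

$$\max\big\{u,\ \tfrac12\log_G(n/d)+\tfrac12u\big\}+O(\log q),$$

which matches Step 1. For $d>n$, use the construction of width $n$ and the first lower bound of Step 1. ∎
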